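# Dynamic Assortment Optimization with a Few Types of Outlier Customers: A Capacity Threshold and the Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dynamic assortment optimization with $N$ products, capacity $K$ and $T$ customers, an $\varepsilon$-fraction of whom are outliers. Regret is measured on the typical customers, who follow a multinomial logit (MNL) model. Against arbitrary outliers, a regret of order $\varepsilon T$ is unavoidable. We ask whether this remains true when the outliers are themselves MNL customers of at most $L$ unknown types and stay a small minority at all times. The answer depends on the capacity. If $K\le 2L$, the regret is still linear in $T$. If $K\ge 2L+1$, and sufficiently many products are known to appeal to typical customers, the minimax regret for fixed $K$ and $L$ is, up to logarithmic factors,
$$\sqrt{NT}+\min\Big\{\varepsilon T,\ \varepsilon^{2/5}N^{1/5}T^{4/5}+\varepsilon^{\frac{4L}{4L+3}}T^{\frac{4L+2}{4L+3}}\Big\}.$$
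No separation between types is assumed, and arrivals may be adaptive. We also show that no policy attains this rate without prior knowledge of $\varepsilon$.

## 1. Introduction

A seller who learns demand from transactions also records visitors whom she does not wish to plan for, such as resellers, automated traffic or a passing holiday crowd. Robust policies treat these visitors as arbitrary and limit the damage they cause. Often, however, they belong to a few groups with stable tastes. Can the seller then remove their influence, without ever knowing which visitors they are?

We study this question in the model of Chen, Krishnamurthy and Wang (2019), hereafter CKW. Typical customers follow an MNL model, and at most $\varepsilon T$ customers are outliers. CKW introduced the *typically-optimal-typically-evaluated* (TOTE) regret, which scores every assortment by its revenue from a typical customer. For constant capacity, they showed that the minimax TOTE-regret is $\widetilde\Theta(\sqrt{NT}+\varepsilon T)$. At a fixed contamination level, the loss per customer therefore never vanishes.

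Their model extends that of Huber (1964) in two ways: the outliers' choice model may change over time, and their arrival times may be adversarial. Their $\Omega(\varepsilon T)$ lower bound places all outliers at the start, before any typical customer has been seen. It does not say what happens when typical customers are always the large majority. Their numerical study, moreover, uses outliers who all follow one MNL model.

We keep adversarial arrivals and assume that each outlier follows one of $L$ unknown MNL models. Our main finding is that the linear term disappears exactly when $K\ge 2L+1$. Above this threshold the minimax regret passes through four regimes.

| Horizon | Minimax regret, up to logarithms |
|---|---|
| $N\le T\le N/\varepsilon^2$ | $\sqrt{NT}$ |
| $N/\varepsilon^2\le T\le N/\varepsilon^3$ | $\varepsilon T$ |
| $N/\varepsilon^3\le T\le N^{\frac{4L+3}{4L-2}}/\varepsilon^3$ | $\varepsilon^{2/5}N^{1/5}T^{4/5}$ |
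| $T\ge N^{\frac{4L+3}{4L-2}}/\varepsilon^3$ | $\varepsilon^{\frac{4L}{4L+3}}T^{\frac{4L+2}{4L+3}}$ |

For example, take one outlier type and fix $N$ and $\varepsilon$. A seller with two display slots suffers linear regret. A seller with three suffers regret of order $T^{6/7}$, and additional slots do not improve the exponent.

The policy cannot work by estimating all the types, because the outlier types need not be identifiable (Remark 2). The analysis has three other ingredients. First, assortments of distinct products can simulate assortments containing several copies of one product. Second, these copies reveal $2L+1$ moments of suitably rescaled preference weights, which locate the type that has most of the mass. Third, this slow moment problem has to be solved accurately for only $O(\log T)$ products. All other products are tied to these through second moments.

Sec. 2 reviews related work and Sec. 3 states the model. Sec. 4 gives the policy and the matching bounds. Sec. 5 treats unknown $\varepsilon$, and Sec. 6 concludes. The lower bounds and technical lemmas are proved in the supplementary material.

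## 2. Related works

Without outliers, the minimax regret of the MNL bandit is $\widetilde\Theta(\sqrt{NT})$ (Agrawal et al. 2019, Chen and Wang 2018). CKW is the closest work to ours. We take from it the protocol, the regret criterion, and the use of randomized offers in doubling epochs. Its guarantees, like those for other corrupted bandits (Lykouris et al. 2018, Gupta et al. 2019, Liu et al. 2024), are linear in $T$ at a constant corruption rate. Chen, Han and Wang (2021) study fully adversarial MNL customers. Their benchmark is the best assortment for the whole population, which does not require telling types apart.

Mixtures of MNL models have been studied as an estimation problem. Chierichetti et al. (2018) learn uniform mixtures of two models. Tang (2020) treats two models with a known mixing weight, proving generic identifiability and giving an algorithm under an identifiability assumption. See also Zhang et al. (2022). A minimax regret bound needs guarantees that hold uniformly, including at degenerate mixtures. We obtain them for the majority component, with any fixed number of components and unknown mixing weights.

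Our exponents have counterparts in finite mixture estimation. For $k$ components and $n$ samples, the one-dimensional rate is $n^{-1/(4k-2)}$ (Heinrich and Kahn 2018, Wu and Yang 2020). For Gaussian mixtures in dimension $d$, Doss et al. (2023) obtain $(d/n)^{1/4}+n^{-1/(4k-2)}$ by first reducing the dimension. Moment comparison, moment matching in lower bounds, and this two-level structure all come from that literature. Structured contamination is also studied by Liu and Gao (2019) and Gadat et al. (2020). The trade-off between costly informative actions and free uninformative ones is familiar from partial monitoring (Cesa-Bianchi et al. 2006).

## 3. Problem formulation

Item $i\in[N]$ has a known revenue $r_i\in[0,1]$. For a weight vector $w\in[0,1]^N$, put $w_0=1$ and $w(S)=\sum_{i\in S}w_i$, and define
$$P_w(i\mid S)=\frac{w_i}{1+w(S)}\quad (i\in S\cup\{0\}),\qquad R(S;w)=\sum_{i\in S}r_iP_w(i\mid S).$$
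The outcome $0$ means no purchase. For a distribution $\mu$ over weight vectors, let $P_\mu=\int P_w\,d\mu(w)$.

There are two kinds of customers.

1. A **typical** customer has an unknown weight vector $v\in[0,1]^N$.
2. An **outlier** has one of $L\ge1$ fixed unknown weight vectors $q^1,\dots,q^L\in[0,1]^N$.

**Definition 1 (protocol).** In period $t$, an adversary who knows the past selects a distribution $\mu_t$ on the $L+1$ types. Let $e_t$ be the probability it gives to outliers. Simultaneously, the seller selects a possibly random assortment $S_t$ with $|S_t|\le K$. She observes only the choice $i_t\sim P_{\mu_t}(\cdot\mid S_t)$.

When each $\mu_t$ is a point mass, this is the protocol of CKW with the outliers restricted to $L$ types. When $\mu_t$ is the same in all periods, we speak of *Huber arrivals*. We assume the following.

- **(A1) Bounded contamination.** Almost surely, $\sum_{t\le T}e_t\le\varepsilon T$, where $\varepsilon\in[0,1]$.
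- **(A2) Reference items.** The seller knows a constant $a\in(0,1/4]$ and a set $Z$ of $(2L+1)4^{L+1}+1$ items such that $v_z\ge a$ for all $z\in Z$.

Assumption (A2) concerns typical customers only. For $L=1$ it asks for 49 items. Remark 1 shows that some assumption of this kind is needed.

With $S^*\in\arg\max_{|S|\le K}R(S;v)$, the TOTE-regret is
$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\big[R(S^*;v)-R(S_t;v)\big].$$
To measure how far the outliers are concentrated at the start, define
$$t_0=\max\Big\{t\le T:\ \sum_{s\le t}e_s>t/24\Big\},\qquad \max\emptyset=0 .$$
Always $t_0\le24\varepsilon T$. Huber arrivals with $\varepsilon\le1/24$ have $t_0=0$. So does a long burst of outliers, if it comes late enough.

Throughout, $C$ and $c$ denote positive constants that may change from line to line. They depend only on $(L,a)$ in Theorem 1 and its proof, and only on $(K,L)$ in the lower bounds.

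## 4. A reference-item policy

Suppose that $K\ge2L+1$, and write
$$\Psi=\varepsilon^{2/5}N^{1/5}T^{4/5}+\varepsilon^{\frac{4L}{4L+3}}T^{\frac{4L+2}{4L+3}}
=\varepsilon T\Big[\Big(\frac{N}{\varepsilon^3T}\Big)^{1/5}+\Big(\frac1{\varepsilon^3T}\Big)^{\frac1{4L+3}}\Big].$$

Under a single MNL model, the odds of buying item $i$ rather than nothing do not depend on the other items offered. Under a mixture they generally do. The policy measures this dependence by offering one or two items together with varying sets of reference items. For $A\subseteq[N]$, let
$$\mathcal S(A)=\{S\subseteq Z\cup A:\ |S|\le2L+1\}.$$

An *$\eta$-mixture* on a set of items $U\supseteq Z$ is a distribution on $L+1$ points of $[0,1]^U$. One of them, the *leading atom*, has mass at least $1-\eta$ and has weight at least $a$ on every item of $Z$. Points may coincide, and the other masses may be zero.

The parameters of the policy are
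$$n=\lceil\Psi\rceil,\qquad M=\lceil5(L+1)\log_2(1+T^2)\rceil,\qquad \Gamma=2^{|Z|+2}M,$$
$$\iota=\ln\big(8(L+1)\Gamma T^3\big),\qquad \delta_1=2\sqrt{N\Gamma\iota/n},\qquad \delta_2=2\sqrt{\Gamma\iota/n}.$$

**Algorithm 1.** Set $\widehat S_0=\emptyset$. For epochs $\tau=0,1,\dots$, until period $T$:

1. Set $\ell_\tau=2^{\tau+1}n$, $T_\tau=M\ell_\tau$, $\bar\varepsilon_\tau=\min\{1/3,\,4\varepsilon T/T_\tau\}$ and $B=\{1\}$.
2. Run $M$ *stages* of $\ell_\tau$ periods each. A stage has the following steps.
   - (a) Let $\mathcal F_1=\bigcup_{i\in[N],\,b\in B}\mathcal S(\{i,b\})$ and $\mathcal F_2=\bigcup_{b\in B}\mathcal S(\{b\})$.
   - (b) In each period, select $\mathcal F_1$ or $\mathcal F_2$ with probability $n/\ell_\tau$ each, and offer a uniformly random member of it. With the remaining probability offer $\widehat S_\tau$.
   - (c) Let $X_j(S,l)$ count the periods of the stage in which $S$ was drawn from $\mathcal F_j$ and $l$ was chosen. Set $\widehat P_j(l\mid S)=\min\{1,|\mathcal F_j|X_j(S,l)/n\}$.
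   - (d) For $i\in[N]$ and $B'\subseteq B$ with $|B'|\le L+1$, let $U=Z\cup B'\cup\{i\}$. Say that an $\bar\varepsilon_\tau$-mixture $\mu'$ on $U$ *fits* if $|P_{\mu'}(l\mid S)-\widehat P_j(l\mid S)|\le\delta_j$ for $j=1,2$, all $S\in\mathcal F_j$ contained in $U$, and all $l$. Let $\mathcal I(i,B')$ be the set of weights of item $i$ in the leading atoms of fitting mixtures. Put $\mathcal I_i=\bigcap_{B'}\mathcal I(i,B')$.
   - (e) Record $\min\mathcal I_i$ for every $i$. Add to $B$ an item $i^\circ\in[N]$ maximizing the diameter of $\mathcal I_i$. An empty set has minimum and diameter $0$.
3. Let $\widehat v_i$ be a median of the $M$ values recorded for item $i$. Choose $\widehat S_{\tau+1}\in\arg\max_{|S|\le K}R(S;\widehat v)$.

The set $B$ holds the items that have proved hardest to estimate. They are measured with the fine accuracy $\delta_2$. Every item is then compared with them at the coarser accuracy $\delta_1$. Note that $|\mathcal F_1|\le N\Gamma$ and $|\mathcal F_2|\le\Gamma$.

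### 4.1. Computing the confidence sets

For fixed $L$, the set $\mathcal I(i,B')$ is the projection of a compact set defined by a bounded number of polynomial inequalities, of bounded degree and in a bounded number of variables. It can be computed by quantifier elimination (Basu et al. 2006). A stage needs $O(N\log^{L+1}T)$ such computations, and Step 3 is a standard static MNL problem. The constants grow rapidly with $L$. The purpose of the policy is to establish the attainable rate.

### 4.2. Regret analysis

**Theorem 1.** *Assume (A1), (A2), $K\ge2L+1$ and $\varepsilon^3T\ge N$. Against every adaptive adversary, Algorithm 1 satisfies*
$$\mathrm{Regret}(T)\le3\,\mathbb E[t_0]+CK\,\Psi\log^2T .$$

The next theorem shows that the capacity condition, both terms of $\Psi$, and the term $t_0$ are all necessary.

**Theorem 2.** *Let $4K\le N\le T$ and $\varepsilon\le1/24$. For every policy, each of the following holds on some instance that satisfies (A1) and has all weights in $[1/4,3/4]$.*

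1. *If $K\le2L$, then $\mathrm{Regret}(T)\ge c(\sqrt{NT}+\varepsilon T)$, with Huber arrivals.*
2. *For every $K$, $\mathrm{Regret}(T)\ge c(\sqrt{NT}+\min\{\varepsilon T,\Psi\})$, with Huber arrivals.*
3. *For every integer $s\le\varepsilon T$, $\mathrm{Regret}(T)\ge cs$, with one outlier type and $t_0\le24s$.*

When $K\le2L$ or $\varepsilon^3T<N$, the policy of CKW already matches Theorem 2. Combining the two policies gives the minimax rate.

**Corollary 1.** *Fix $K,L,a$. Let $\max\{4K,|Z|\}\le N\le T$ and $\varepsilon\le1/24$, with $T$ sufficiently large. Under (A1) and (A2), the minimax regret is within a factor $O(\log^2T)$ of*
$$\begin{cases}\sqrt{NT}+\varepsilon T,&K\le2L,\\ \sqrt{NT}+\min\{\varepsilon T,\Psi\},&K\ge2L+1.\end{cases}$$
*This holds both for Huber arrivals and for adaptive adversaries with $t_0=0$.*

Thus the linear term of CKW has two separate sources. Outliers may arrive first, or they may have at least $K/2$ types. Either one forces linear regret, while adaptivity of the arrivals alone does not.

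**Remark 1.** If only $2L$ items have nonzero weight, the regret can be linear at every capacity (Sec. EC.1.3). We do not know the smallest number of reference items that suffices.

**Remark 2.** The outlier types need not be identifiable at any capacity. Let type $(\alpha,\beta)$ give weight $\beta/\alpha-1$ to item 1 and weight $1/\alpha$ to every other item. If item 1 is not offered, the choice probabilities depend only on $\alpha$. If it is offered, they are affine in $\alpha$ for fixed $\beta$. Hence the outlier populations
$$\tfrac14(3,5)+\tfrac14(4,5)+\tfrac12(3.5,6)\quad\text{and}\quad\tfrac14(3,6)+\tfrac14(4,6)+\tfrac12(3.5,5)$$
have the same choice probabilities on every assortment.

### 4.3. Proof of Theorem 1

We state five lemmas and then deduce the theorem. For a completed stage, let $\bar\mu$ be the average of $\mu_t$ over its periods. It is random, but it is still supported on the $L+1$ types. By randomizing the offers, the seller tests every assortment against this same mixture.

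**Lemma 1.** *With probability at least $1-1/T$, in every completed stage, $|\widehat P_j(l\mid S)-P_{\bar\mu}(l\mid S)|\le\delta_j$ for $j=1,2$, all $S\in\mathcal F_j$ and all $l$.*

The next two lemmas are deterministic. Let $\mu,\mu'$ be $\eta$-mixtures on $U$. Put $\nu=\mu-\mu'$, $m=2L+2$ and
$$d_A=\max_{S\in\mathcal S(A)}\max_l|P_\mu(l\mid S)-P_{\mu'}(l\mid S)|.$$
Note that $d_A$ is nondecreasing in $A$. Lemma 2 says that mixtures which agree on real assortments would also agree if one reference item could be offered $s$ times.

**Lemma 2.** *There is $z^*\in Z$ such that, with $x=w_{z^*}$,*
$$\Big|\int\frac{w_i}{1+w(A)+sx}\,d\nu(w)\Big|\le Cd_A$$
*for all $A\subseteq U$ with $|A|\le2$, all $i\in A\cup\{0\}$ and all integers $0\le s\le2L+1-|A|$.*

We now measure all weights in units of $x$, and discard the types for which $x$ is very small. For a threshold $a'>0$, define
$$y_i=\begin{cases}w_i/x,&x\ge a',\\0,&x<a',\end{cases}\quad(i\in U\cup\{0\}),\qquad Y_A=y_0+\sum_{i\in A}y_i .$$

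**Lemma 3.** *There is $a'\in[6^{-m}a,\,a]$ such that, for all $A\subseteq U$ with $|A|\le2$, all $i,l\in A\cup\{0\}$ and $1\le j\le2L+1$,*
$$\Big|\int Y_A^j\,d\nu\Big|+\Big|\int y_i\,d\nu\Big|+\Big|\int y_iy_l\,d\nu\Big|\le Cd_A .$$

The moments of $Y_A$ locate a heavy atom. The following moment comparison keeps track of the mass outside that atom.

**Lemma 4.** *Let two distributions on $[0,b]$ have at most $L+1$ atoms each. Suppose they have atoms at $y$ and $y'$, respectively, of mass at least $1-\eta\ge2/3$. If their first $2L+1$ moments differ by at most $\delta$, then*
$$|y-y'|\le C_{L,b}\big(\delta+\eta^{\frac{2L}{2L+1}}\delta^{\frac1{2L+1}}\big).$$

For item $i$, let $u_i=(v_i,q_i^1,\dots,q_i^L)^\top$, and put $\Lambda_B=T^{-1}I+\sum_{b\in B}u_bu_b^\top$. Call a stage of epoch $\tau$ *good* if both of the following hold:

- the average of $e_t$ over the stage is at most $\bar\varepsilon_\tau$;
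- $u_{i^\circ}^\top\Lambda_B^{-1}u_{i^\circ}\le1$, where $B$ is the set used during the stage.

**Lemma 5.** *On the event of Lemma 1, in every good stage of epoch $\tau$, the value recorded for each item $i$ is within*
$$\Delta_\tau=C\sqrt M\Big(\delta_1+\sqrt{\bar\varepsilon_\tau\delta_1}+\bar\varepsilon_\tau^{\frac{2L}{2L+1}}\delta_2^{\frac1{2L+1}}\Big)$$
*of $v_i$.*

*Proof of Theorem 1.* The failure of Lemma 1 contributes at most $1$ to the regret. Each of the $O(\log T)$ epochs contains at most $2nM$ exploration periods in expectation, and epoch 0 contains nothing else. Exploration therefore costs at most $C\Psi\log^2T$. It remains to bound the cost of offering $\widehat S_{\tau+1}$ on the event of Lemma 1.

A completed epoch $\tau$ ends at a time $E_\tau\in[T_\tau,2T_\tau)$. If $E_\tau\le t_0$, then epoch $\tau+1$ ends by time $3t_0$. All such epochs together cost at most $3t_0$.

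Suppose instead that $E_\tau>t_0$. The sum of $e_t$ over epoch $\tau$ is then at most $\min\{T_\tau/12,\varepsilon T\}=T_\tau\bar\varepsilon_\tau/4$. So at most $M/4$ stages violate the first condition for being good.

For the second condition we use the standard determinant argument (see Abbasi-Yadkori et al. 2011). If $u_{i^\circ}^\top\Lambda_B^{-1}u_{i^\circ}>1$, then $i^\circ\notin B$, and adding it more than doubles $\det\Lambda_B$. This determinant lies between $T^{-(L+1)}$ and $(T^{-1}+N)^{L+1}$. So at most $(L+1)\log_2(1+NT)\le M/5$ stages violate the second condition.

More than half of the stages are therefore good, and Lemma 5 gives $\|\widehat v-v\|_\infty\le\Delta_\tau$. Since $|\partial R(S;w)/\partial w_i|\le1$, offering $\widehat S_{\tau+1}$ costs at most $2K\Delta_\tau$ per period.

For $\alpha\in\{0,\frac12,\frac{2L}{2L+1}\}$ we have $T_\tau\bar\varepsilon_\tau^\alpha\le4T\varepsilon^\alpha(T_\tau/T)^{1-\alpha}$. Summing these geometric series over completed epochs, and using $\delta_2\le Cn^{-1/2}\log T$, gives
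$$\sum_\tau2K\Delta_\tau T_{\tau+1}\le CK\log^{3/2}T\Big[T\sqrt{\tfrac Nn}+T\sqrt\varepsilon\big(\tfrac Nn\big)^{1/4}+T\varepsilon^{\frac{2L}{2L+1}}n^{-\frac1{4L+2}}\Big].$$
The second and third terms in brackets are at most $n$, because $n$ is at least each of the two terms of $\Psi$. The condition $\varepsilon^3T\ge N$ implies $n\ge N^{1/3}T^{2/3}$, so the first term is also at most $n$. Finally, $n\le2\Psi$. $\square$

## 5. The cost of not knowing the outlier proportion $\varepsilon$

CKW attain their rate without knowing $\varepsilon$. The improved rate does not allow this.

**Proposition 1.** *Let $4K\le N\le T$ and $\varepsilon\le1/24$. Suppose a policy has regret at most $\mathsf R_0$ on the instance with no outliers, $r_i\equiv1$ and $v_i\equiv1/2$. Then, on some instance with Huber arrivals, one outlier type, outlier probability at most $\varepsilon$ and all weights in $[1/4,3/4]$,*
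$$\mathrm{Regret}(T)\ge c\min\big\{\varepsilon T,\ \sqrt\varepsilon\,T\,(N/\mathsf R_0)^{1/4}\big\}.$$

To see the consequence, fix $N$ and $K\ge2L+1$. A policy with regret $\widetilde O(\sqrt T)$ at $\varepsilon=0$ must have regret $\widetilde\Omega(T^{3/4})$ at $\varepsilon=T^{-1/4}$. The minimax regret at that level is $\widetilde\Theta(T^{3/4-1/(16L+12)})$. No policy is therefore minimax at both levels, even up to logarithmic factors.

## 6. Conclusions and future work

When outliers come from $L$ logit types and remain a small minority, a seller with enough reference items can learn the typical customers' optimal assortment precisely when $K\ge2L+1$. We determined the resulting minimax regret in $N$, $T$ and $\varepsilon$, up to logarithmic factors.

Several questions remain. We have not optimized the dependence on $K$ and $L$, the size of $Z$, or the constant $1/24$. Our proofs require bounded outlier weights, which excludes outliers who follow a deterministic ranking. Finally, our results concern the TOTE-regret, and they do not improve the known bounds against the best assortment in hindsight.

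---

# Supplementary Material: Additional Proofs

## EC.1. Proofs of the lower bounds

Set $r_i\equiv1$. Let $\pi$ be a distribution on $[1/4,3/4]$ with at most $L+1$ atoms. One atom has mass at least $1-\varepsilon$ and represents the typical customers. In the instance $(j,\pi)$, each customer's weight for item $j$ is drawn independently from $\pi$, and all other weights equal $1/2$. These are Huber arrivals. In the *clean* instance, all weights equal $1/2$.

Put $g_s(w)=1/(1+s/2+w)$ and $\pi(g_s)=\int g_s\,d\pi$. Suppose $S$ consists of $j$ and $s$ other items. Then no purchase has probability $\pi(g_s)$, each other item has probability $\pi(g_s)/2$, and item $j$ has the remaining probability. All of these are at least $1/(4K+4)$. Bounding the Kullback–Leibler divergence by the $\chi^2$-divergence gives
$$\mathrm{KL}\big(P_{j,\pi}(\cdot\mid S)\,\|\,P_{j,\pi'}(\cdot\mid S)\big)\le C\big(\pi(g_s)-\pi'(g_s)\big)^2.\tag{1}$$
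The divergence is zero if $j\notin S$.

Call $S$ *short* if $|S|<K$. Since $R(S;v)=v(S)/(1+v(S))$, the following costs apply in each period.

- A short assortment costs at least $c$.
- If the typical weight of $j$ is $1/2+\gamma$, omitting $j$ costs at least $c\gamma$.
- If the typical weight of $j$ is $1/2-\gamma$, including $j$ costs at least $c\gamma$.

To *tilt* a distribution by a positive function means to multiply it by that function and renormalize.

### EC.1.1. Proof of Proposition 1

Let $\eta=\varepsilon/2$ and $d\in(0,1/4]$. Let $\pi_0$ put mass $1-\eta$ at $1/2+\eta d$ and mass $\eta$ at $1/2-(1-\eta)d$. It has mean $1/2$ and variance at most $\eta d^2$.

Let $\pi$ be $\pi_0$ tilted by the affine function $1/g_{K-1}$. This function varies by a factor of at most $7/5$ on $[1/4,3/4]$, so the outlier mass is at most $\varepsilon$. We have
$$\pi(g_s)=g_{K-1}(1/2)\,\pi_0(g_s/g_{K-1}).$$
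Hence $\pi(g_{K-1})=g_{K-1}(1/2)$, and Taylor's theorem gives $|\pi(g_s)-g_s(1/2)|\le C\varepsilon d^2$ for all $s\le K-1$.

Only short assortments therefore distinguish $(j,\pi)$ from the clean instance. On the clean instance, the policy offers at most $C\mathsf R_0$ of them in expectation. By (1) and the chain rule, the divergence from the clean history to the history under $(j,\pi)$, averaged over $j$, is at most $C\varepsilon^2d^4\mathsf R_0/N$.

Choose $d=\min\{1/4,\ c(N/(\varepsilon^2\mathsf R_0))^{1/4}\}$ so that this is at most $1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. The expected fraction of periods in which $j$ is offered under $(j,\pi)$, averaged over $j$, is then at most $K/N+1/4\le1/2$. For some $j$ the regret is at least $c\varepsilon dT$, as claimed. $\square$

### EC.1.2. Proof of Theorem 2

**Step 1: the terms involving $N$.** Apply the testing argument above to the point mass $\pi$ at $1/2+\gamma$, now counting all $T$ periods. The average divergence is at most $C\gamma^2T/N$. Taking $\gamma=c\sqrt{N/T}$ gives regret at least $c\sqrt{NT}$, as in Chen and Wang (2018).

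Next take $\mathsf R_0=\varepsilon^{2/5}N^{1/5}T^{4/5}$, so that $\sqrt\varepsilon\,T(N/\mathsf R_0)^{1/4}=\mathsf R_0$. Either the regret on the clean instance exceeds $\mathsf R_0$, or Proposition 1 applies. In both cases some instance has regret at least
$$c\min\{\varepsilon T,\ \varepsilon^{2/5}N^{1/5}T^{4/5}\}.\tag{2}$$

**Step 2: a distribution that matches its reflection.** For $0<\eta\le1/(2L)$, set $\xi_0=\eta$ and $\xi_l=(-1)^l\,l/L$ for $1\le l\le L$. Let the random variable $\xi$ equal $\xi_l$ with probability
$$p_l\ \propto\ \Big[\xi_l\prod_{j\ne l}(\xi_j^2-\xi_l^2)\Big]^{-1}.$$
The product has exactly $l$ negative factors, so $p_l>0$. Also $p_l\le C\eta p_0$ for $l\ge1$.

For a polynomial $f$, the expectation $\mathbb E[\xi f(\xi^2)]$ is a multiple of the divided difference of $f$ at $\xi_0^2,\dots,\xi_L^2$. It vanishes when $\deg f\le L-1$. Thus $\xi$ and $-\xi$ have the same moments up to order $2L$. Moreover, $\mathbb E|\xi|^{2L+1}\le C\eta$.

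**Step 3: two instances.** Let $s_0=\max\{0,K-2L\}$ and $W=\prod_{s=s_0}^{K-1}(1/g_s)$. This is a polynomial of degree at most $2L$. For $d\in(0,1/4]$, let $\pi^\pm$ be the law of $1/2\pm d\xi$ tilted by $W$. Take $\eta=c\varepsilon$, with $c$ small enough that the outlier masses are at most $\varepsilon$. The typical weights are $1/2\pm\eta d$.

By Step 2, the two normalizing constants are equal. For $s_0\le s\le K-1$, the function $Wg_s$ is a polynomial of degree less than $2L$. For $s<s_0$, we expand $Wg_s$ to order $2L$ about $1/2$. This gives
$$\pi^+(g_s)=\pi^-(g_s)\ \ (s_0\le s\le K-1),\qquad|\pi^+(g_s)-\pi^-(g_s)|\le C\varepsilon d^{2L+1}\ \ (s<s_0).\tag{3}$$

Let $\mathsf R^\pm$ be the regrets on $(1,\pi^\pm)$, and let $X$ be the fraction of periods in which item 1 is offered. If the two histories are within total variation distance $1/2$, then
$$\mathsf R^++\mathsf R^-\ge c\,\varepsilon dT\,\big(\mathbb E_+[1-X]+\mathbb E_-[X]\big)\ge c\,\varepsilon dT/2.\tag{4}$$

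**Step 4: conclusion.** If $K\le2L$, then $s_0=0$, and by (3) the two histories have the same law. Taking $d=1/4$ in (4), together with Step 1, proves part 1.

For general $K$, only short assortments are informative. By (1) and (3), the divergence between the histories is at most $C\varepsilon^2d^{4L+2}\mathsf R^+$. So either $\mathsf R^+\ge c\varepsilon^{-2}d^{-(4L+2)}$ or (4) holds. With $d=\frac14\min\{1,(\varepsilon^3T)^{-1/(4L+3)}\}$, both cases give regret at least
$$c\min\big\{\varepsilon T,\ \varepsilon^{\frac{4L}{4L+3}}T^{\frac{4L+2}{4L+3}}\big\}.$$
Together with Step 1, this proves part 2.

Part 3 uses the argument of CKW's Proposition 1. Let the first $s$ customers be outliers with all weights $1/2$, and let all later customers be typical. The typical weight of item 1 is either $1/4$ or $3/4$, and all other typical weights are $1/2$. The first $s$ periods have the same law in both instances, and every assortment costs at least $c$ in one of them. $\square$

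### EC.1.3. The example in Remark 1

The case $K=1$ follows from Step 4 with two items, so let $K\ge2$. Give item 1 revenue $1$ and the laws $\pi^\pm$ constructed above for capacity $2L$ and $d=1/4$. Give items $2,\dots,2L$ weight $1/2$ and revenue $1/3$. Give all other items weight $0$. By (3), no assortment distinguishes the two instances.

If $1\in S$, then $R(S;v)-1/3=(2v_1-1)/(3+3v(S))$. Under $\pi^+$ it is optimal to offer item 1 with none of the items $2,\dots,2L$. Under $\pi^-$ it is optimal to add as many of them as possible. Every assortment costs at least $c\varepsilon$ in one of the two instances.

## EC.2. Proofs of technical lemmas for Theorem 1

We use the following fact on barycentric spanners (Awerbuch and Kleinberg 2008). It follows from Cramer's rule, applied to a basis of maximal volume.

**Fact 1.** *Every finite family of vectors in $\mathbb R^p$ has a subfamily of at most $p$ vectors such that each member is a linear combination of the subfamily with coefficients in $[-1,1]$.*

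### EC.2.1. Proof of Lemma 1

Fix a stage and condition on its past. Fix $j,S,l$ and put $\kappa=n/|\mathcal F_j|$. If $\kappa<\iota$, then $\delta_j>2$ and there is nothing to prove.

Otherwise, note that $\mu_t$ is chosen without knowledge of the seller's current draw. The indicator counted by $X_j(S,l)$ in period $t$ therefore has conditional mean $\kappa P_{\mu_t}(l\mid S)/\ell_\tau$. These means sum to $\kappa P_{\bar\mu}(l\mid S)\le\kappa$. Lemma 6 below, with $\lambda=\pm\sqrt{\iota/\kappa}$, gives
$$|X_j(S,l)/\kappa-P_{\bar\mu}(l\mid S)|\le2\sqrt{\iota/\kappa}\le\delta_j$$
with probability at least $1-2e^{-\iota}$. Truncation at $1$ cannot increase the error. There are at most $T\cdot2N\Gamma\cdot(2L+2)$ choices of the stage and $(j,S,l)$. Since $N\le T$, a union bound completes the proof. $\square$

### EC.2.2. Proof of Lemma 2

The idea is that a low-degree polynomial which is small at all tuples of distinct points of a large set is also small somewhere on the diagonal. It is reminiscent of the lemma of Croot, Lev and Pach (2017).

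List the atoms of $\mu$ and $\mu'$ as $w^1,\dots,w^m$, with signed masses $\nu_1,\dots,\nu_m$. For $z\in Z$, let $\xi(z)=(w_z^1,\dots,w_z^m)$. For $\xi\in\mathbb R^m$, let $\varphi(\xi)\in\mathbb R^{2^m}$ list all multilinear monomials in $\xi$.

Apply Fact 1 to $\{\varphi(\xi(z))\}_{z\in Z}$, remove the resulting subfamily $Z_1$, and repeat on the remaining items. This produces disjoint sets $Z_1,\dots,Z_{2L+1}$, each of size at most $2^m=4^{L+1}$. By (A2), some item $z^*$ is never removed. For each $h\le2L+1$,
$$\varphi(\xi(z^*))=\sum_{z\in Z_h}\lambda_z\,\varphi(\xi(z)),\qquad|\lambda_z|\le1.\tag{5}$$

Fix $A$, $i$ and $s$. At least $2L+1-|A|\ge s$ of the sets $Z_h$ are disjoint from $A$. Relabel $s$ of them as $Z_1,\dots,Z_s$. Define
$$\Phi(\xi^1,\dots,\xi^s)=\sum_{e=1}^m\nu_e\,w_i^e\prod_{f\ne e}\Big(1+w^f(A)+\sum_{h=1}^s\xi^h_f\Big).$$
For $z_h\in Z_h$, the assortment $S=A\cup\{z_1,\dots,z_s\}$ belongs to $\mathcal S(A)$, and
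$$\Phi(\xi(z_1),\dots,\xi(z_s))=\big[P_\mu(i\mid S)-P_{\mu'}(i\mid S)\big]\prod_f\big(1+w^f(S)\big).$$
This has absolute value at most $m^md_A$.

With the other arguments fixed, $\Phi$ is affine in each coordinate of $\xi^h$, so it is a linear function of $\varphi(\xi^h)$. Applying (5) to each argument in turn gives
$$|\Phi(\xi(z^*),\dots,\xi(z^*))|\le2^{ms}m^md_A .$$
Dividing by $\prod_f(1+w^f(A)+sw^f_{z^*})\ge1$ proves the lemma. $\square$

### EC.2.3. Proof of Lemma 3

**Step 1: the threshold.** One of the $m+1$ intervals $[6^{-h-1}a,6^{-h}a)$, $0\le h\le m$, contains no atom's value of $x$. Let $a'$ be its right endpoint. Call an atom *high* if $x\ge a'$ and *low* if $x<a'/6$. Both leading atoms are high. Number the high atoms $1,\dots,k$, where $2\le k\le m$.

We prove by induction on $r=|A|\in\{0,1,2\}$ that
$$\Big|\int y_iY_A^j\,d\nu\Big|\le Cd_A\qquad(i\in A\cup\{0\},\ 0\le j\le2L).\tag{6}$$

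Fix $A$. Let $\theta_e\in[1,3/a']$ be the value of $Y_A$ at the high atom $e$. For a low atom $f$, let $\zeta_f\in[0,a'/6]$ be its value of $x/(1+w(A))$. Define
$$D(Y)=\prod_{s=0}^{m-1-r}(Y+s),\qquad H(Y)=\prod_{f\text{ low}}(1-\zeta_fY),\qquad G=D/H .$$
Note that $1-\zeta_f\theta_e\in[1/2,1]$. Let $\sigma_i$ be the signed measure $y_i\nu/G(Y_A)$ on the high atoms.

For any signed measure $\sigma$ on the high atoms, let $\mathcal N(\sigma)\in\mathbb R^k$ have entries
$$\mathcal N_e(\sigma)=\int p_e(Y_A)\,d\sigma,\qquad p_e(Y)=\prod_{f<e}(Y-\theta_f).$$
Let $J$ be the $k\times k$ upper bidiagonal matrix with diagonal $\theta_1,\dots,\theta_k$ and ones above the diagonal. This is the matrix in Opitz's (1964) formula for divided differences. We have $Yp_e=\theta_ep_e+p_{e+1}$, and $p_{k+1}(Y_A)$ vanishes on the high atoms. Hence $\mathcal N(Y_A\sigma)=J\mathcal N(\sigma)$, and consequently
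$$\mathcal N(Y_A^j\,y_i\nu)=J^jG(J)\,\mathcal N(\sigma_i).\tag{7}$$
The entries of $J$ and $G(J)$ are bounded by $C$. The integral in (6) is the first entry of (7). So it suffices to show that every entry of $\mathcal N(\sigma_i)$ is $O(d_A)$.

**Step 2: the first $k-r$ entries.** For $e\le k-r$, we have $\deg(p_eH)\le m-r-1<\deg D$. By partial fractions,
$$\frac{p_e(Y)H(Y)}{D(Y)}=\sum_{s=0}^{m-1-r}\frac{\alpha_s}{Y+s},\qquad|\alpha_s|\le C .$$
Consider the function $\sum_s\alpha_sw_i/(1+w(A)+sx)$.

- At a high atom it equals $y_i\,p_e(Y_A)/G(Y_A)$.
- At a low atom $f$ with $x>0$ it vanishes, because $H(1/\zeta_f)=0$.
- At a low atom with $x=0$ it is a multiple of $\sum_s\alpha_s$, the coefficient of $Y^{m-r-1}$ in $p_eH$. This coefficient is zero, because one factor of $H$ is then constant.

Its integral against $\nu$ is therefore $\mathcal N_e(\sigma_i)$. By Lemma 2, this is $O(d_A)$.

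**Step 3: minors of $G(J)$.** We claim the following. Let $h\in\{1,2\}$ and $0\le g\le\min\{\deg D,\,k-h\}$. Then the minor of $G(J)$ with rows $1,\dots,h$ and columns $g+1,\dots,g+h$ is at least $1$.

The matrix $G(J)$ is a product of the $\deg D$ factors $J+sI$ and the factors $(I-\zeta_fJ)^{-1}$. Each factor is upper triangular with diagonal entries at least $1$.

Each factor also has nonnegative minors of orders 1 and 2. This is clear for $J+sI$. For $e\le e'$, the $(e,e')$ entry of $(I-\zeta J)^{-1}$ is $\zeta^{e'-e}\prod_{f=e}^{e'}(1-\zeta\theta_f)^{-1}$. A $2\times2$ minor of this matrix vanishes if all four positions are on or above the diagonal. Otherwise its lower left entry is zero, and the minor is a product of two nonnegative entries.

By the Cauchy–Binet formula, our minor is a sum of nonnegative terms. Keep the term in which $g$ of the factors $J+sI$ each shift the index set by one, and all other factors leave it fixed. Each shift contributes $1$, and each other factor contributes at least $1$. This proves the claim.

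**Step 4: the remaining entries.** For $r=0$, Step 2 covers all entries. Let $r\ge1$, and first take $i=0$.

The first $r$ entries of $\mathcal N(y_0\nu)=G(J)\mathcal N(\sigma_0)$ are $O(d_A)$ by induction. Indeed, the first is $\int y_0\,d\nu$. For $A=\{b,b'\}$, the second is $\int y_0(Y_A-\theta_1)\,d\nu$, and $Y_A=Y_{\{b\}}+Y_{\{b'\}}-Y_\emptyset$.

Together with Step 2, this gives $r$ linear equations for the last $r$ entries of $\mathcal N(\sigma_0)$, with right-hand sides $O(d_A)$. Their determinant is at least $1$, by Step 3 with $h=r$ and $g=k-r$. Cramer's rule gives $\mathcal N(\sigma_0)=O(d_A)$.

Now let $i\in A$. We have $\sigma_i=w_i\sigma_0$, and $p_k(Y_A)$ vanishes at the first $k-1$ high atoms. Therefore
$$\mathcal N_k(\sigma_i)=w_i^k\,\mathcal N_k(\sigma_0)=O(d_A),$$
where $w_i^k\le1$ is the weight of item $i$ at atom $k$. This completes the case $r=1$.

For $r=2$, only $\mathcal N_{k-1}(\sigma_i)$ remains. The first entry of $G(J)\mathcal N(\sigma_i)$ is $\int y_i\,d\nu$, which is $O(d_A)$ by induction. In that entry, $\mathcal N_{k-1}(\sigma_i)$ has coefficient at least $1$, by Step 3 with $h=1$ and $g=k-2$. This proves (6).

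**Step 5: conclusion.** Summing (6) over $i\in A\cup\{0\}$ bounds the moments of $Y_A$ of orders $1,\dots,2L+1$. Taking $j=0$ bounds $\int y_i\,d\nu$. For distinct $i,l\in A$, the second moments follow from
$$y_0^2=y_0Y_\emptyset,\quad y_0y_i=y_0Y_{\{i\}}-y_0^2,\quad y_i^2=y_iY_{\{i\}}-y_0y_i,\quad y_iy_l=y_iY_{\{i,l\}}-y_iY_{\{i\}}.\qquad\square$$

### EC.2.4. Proof of Lemma 4

By symmetry we may assume $h=y'-y>6\delta$, since otherwise there is nothing to prove. Let $F$ be the first distribution function minus the second. On $[y,y')$ we have $F\ge1-2\eta\ge1/3$. On the complement $\Omega$ of this interval in $[0,b]$, we have $|F|\le\eta$. The means differ by at most $\delta$, so $|\int F|\le\delta$. Hence
$$\int_\Omega|F|\ge h/3-\delta\ge h/6 .$$
In particular, $\eta>0$ and $h/\eta\le6b$.

The step function $F$ has at most $2L+1$ nonzero pieces, so it changes sign at most $2L$ times. Choose a monic polynomial $p$ of degree at most $2L$, with all roots in $[0,b]$, such that $pF$ has constant sign. Integration by parts and the moment bounds give $\int|pF|=|\int pF|\le C\delta$.

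Let $\rho=h/(48L\eta)$, which is at most $b$. The points within distance $\rho$ of a root of $p$ have measure at most $4L\rho$. They contribute at most $4L\rho\eta=h/12$ to $\int_\Omega|F|$. At all other points, $|p|\ge\rho^{\deg p}\ge c\rho^{2L}$. Therefore $h\,(h/\eta)^{2L}\le C\delta$, which proves the lemma. $\square$

### EC.2.5. Proof of Lemma 5

Write $\eta=\bar\varepsilon_\tau$. In a good stage, the restriction of $\bar\mu$ to any $U\supseteq Z$ is an $\eta$-mixture with leading atom $v$. It fits, by Lemma 1. So $v_i\in\mathcal I_i$ for every $i$. Since $\mathcal I_{i^\circ}$ has the largest diameter, it suffices to show that all its points are within $\Delta_\tau/2$ of $v_{i^\circ}$. From now on, write $i=i^\circ$.

Set $\lambda_b=u_b^\top\Lambda_B^{-1}u_i$ for $b\in B$. Then $\rho:=u_i-\sum_{b\in B}\lambda_bu_b=T^{-1}\Lambda_B^{-1}u_i$, and
$$\|\lambda\|_2^2+T\|\rho\|_2^2=u_i^\top\Lambda_B^{-1}u_i\le1 .$$
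Since $|B|\le M$, Fact 1 gives $B'\subseteq B$ with $|B'|\le L+1$ and coefficients $\lambda'$ such that
$$\|\lambda'\|_1\le(L+1)\sqrt M,\qquad\Big\|u_i-\sum_{b\in B'}\lambda_b'u_b\Big\|_2\le T^{-1/2}.\tag{8}$$
Also $T^{-1/2}\le\delta_1$, because $n\le2\varepsilon T+1\le3T$.

Every point of $\mathcal I_i$ equals $v_i'$, where $v'$ is the leading atom of some fitting mixture $\mu'$ on $U=Z\cup B'\cup\{i\}$. Apply Lemma 3 to $\bar\mu$ and $\mu'$. Both mixtures fit, so:

- $d_A\le2\delta_1$ for all $A\subseteq B'\cup\{i\}$ with $|A|\le2$;
- $d_A\le2\delta_2$ for all $A\subseteq B'$ with $|A|\le1$.

Apply Lemma 4 to the laws of $Y_\emptyset$ and of each $Y_{\{b\}}$, $b\in B'$. This gives
$$|y_b(v')-y_b(v)|\le C\big(\delta_2+\eta^{\frac{2L}{2L+1}}\delta_2^{\frac1{2L+1}}\big)\qquad(b\in B'\cup\{0\}).\tag{9}$$

Now let $f=y_i-\sum_{b\in B'}\lambda_b'y_b$. By (8), $|f|\le CT^{-1/2}$ at every atom of $\bar\mu$, and in particular at $v$. The first and second moment bounds of Lemma 3 then give
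$$\Big|\int f\,d\mu'\Big|\le C\sqrt M\,\delta_1,\qquad\int f^2\,d\mu'\le CM\delta_1 .$$
The non-leading atoms of $\mu'$ have total mass at most $\eta\le1/3$. By the Cauchy–Schwarz inequality,
$$\tfrac23|f(v')|\le\Big|\int f\,d\mu'\Big|+\Big(\eta\int f^2\,d\mu'\Big)^{1/2}\le C\sqrt M\big(\delta_1+\sqrt{\eta\delta_1}\big).\tag{10}$$

At both leading atoms, $w_i=y_i/y_0$ with $y_0\ge1$ and $w_i\le1$. Therefore
$$|v_i'-v_i|\le|y_0(v')-y_0(v)|+|f(v')|+|f(v)|+\sum_{b\in B'}|\lambda_b'|\,|y_b(v')-y_b(v)|.$$
By (8), (9), (10) and $\delta_2\le\delta_1$, the right side is at most $\Delta_\tau/2$ for a suitable constant in $\Delta_\tau$. $\square$

## EC.3. Proof of Corollary 1

Theorem 2 gives the lower bounds. If $K\ge2L+1$ and $\varepsilon^3T\ge N$, then $\Psi\le2\varepsilon T$, and Theorem 1 gives the upper bound.

In the remaining cases the claimed rate is $\sqrt{NT}+\varepsilon T$, because $\Psi\ge\varepsilon T$ when $\varepsilon^3T<N$. Here we use Theorem 1 of CKW. It states that, for $N\le T$, sufficiently large $T$, and at most $\bar\varepsilon T$ adaptively chosen outliers, their policy with input $\bar\varepsilon$ has TOTE-regret
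$$O\Big(\bar\varepsilon K^2T\log T+\big(K^2\sqrt{\bar\varepsilon}+\sqrt K\big)\sqrt{NT\log^3T}+K^2N\log^2T\Big).$$

Take $\bar\varepsilon=2\varepsilon+(\ln T)/T$. By Lemma 6 with $\lambda=1$, the realized number of outliers exceeds $\bar\varepsilon T$ with probability at most $1/T$. Replacing any excess outliers by typical customers therefore changes the regret by at most $1$. For fixed $K$, the resulting bound is $O((\sqrt{NT}+\varepsilon T)\log^2T)$. $\square$

## EC.4. A tail inequality

**Lemma 6.** *Let $X_1,\dots,X_\ell$ be adapted $\{0,1\}$-valued variables with conditional means $p_1,\dots,p_\ell$. For $|\lambda|\le1$ and $u>0$, with probability at least $1-e^{-u}$,*
$$\lambda\sum_t(X_t-p_t)\le\lambda^2\sum_tp_t+u .$$

*Proof.* Since $e^\lambda\le1+\lambda+\lambda^2$, the conditional mean of $e^{\lambda X_t}$ is at most $e^{(\lambda+\lambda^2)p_t}$. Hence $\exp\{\lambda\sum_t(X_t-p_t)-\lambda^2\sum_tp_t\}$ has mean at most $1$. The claim follows from Markov's inequality. $\square$
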